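# Constraint tightening for multi-agent MILPs: The optimal rule, up to a constant, for every profile of ranges

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods for Mixed Integer Linear Programs (MILPs) with $p$ shared resources obtain feasibility by withholding part of each resource. Falsone, Molinari and Prandini sort the ranges of the agents' consumption of a resource and withhold the sum of the $p$ largest. We determine how far this rule can be improved. For every $p\ge2$ we give an explicit function $\Psi_p$ of the sorted ranges such that a constant multiple of $\Psi_p$ always suffices, while no safe rule based on the same list can go below $\Psi_p/14$ on any list. The upper bound rests on an extension of Spencer's discrepancy theorem to rows with entries of unequal size. If the local sets are bounded and the tightened relaxation is feasible, a decentralized algorithm using the new rule stops in finite time and keeps the original probabilistic feasibility certificate.

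**Keywords:** Multi-agent MILP, constraint tightening, discrepancy, decentralized optimization.

## 1. Introduction

We study how much of a shared resource must be set aside when many agents with discrete decisions are coordinated through prices. Prices solve the convex relaxation of the problem, and the agents' actual decisions may consume more than the relaxed solution does. The usual remedy is to tighten the coupling constraints. Withheld capacity raises the cost, and withholding too much makes the relaxation infeasible, so the size of the tightening determines where the method can be used.

With $p$ coupling constraints, Vujanic et al. (2016) tighten each one by $p$ times the largest range of an agent's consumption. Falsone et al. (2019) measure these ranges only over the solutions that their algorithm visits. Falsone et al. (2020), who treat constraints known through data, replace $p$ times the largest range by the sum of the $p$ largest. Their rule thus depends on the sorted list $\gamma_1\ge\gamma_2\ge\cdots$ of the ranges, which we call the *profile* of the resource, and it gains when the agents differ in size. This raises the question of the best possible function of the profile.

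Rounding theory gives partial answers. The theorem of Spencer (1985), in the form proved by Ambrus and Bozzai (2023), shows that $O(\sqrt p\,\gamma_1)$ suffices. This is optimal for equal ranges but ignores the rest of the profile. A direct use of the recent bounds for the Komlós problem (see Akbas and Sra (2026)) gives the same order, since one agent may have the largest range on every resource. Independent rounding (Raghavan and Thompson (1987)) uses the whole profile but can lose a factor $\sqrt{\ln p}$. The closest result we know is that of Bansal et al. (2022), who assume, as we do, a bound on the norm of each row over every set of columns in terms of the size of the set. Their estimate, like iterated partial coloring, accumulates a contribution from each size.

We show that only the worst size matters. Our results are as follows.

**Lower bound:** every safe rule is at least $\Psi_p/14$ at every profile, where $\Psi_p$ is defined in (3). One binary variable per agent is enough to show this.

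**Matching rule:** a constant multiple of $\Psi_p$ is safe, even if each resource has a different profile and ranks the agents differently. For example, if $\gamma_i=i^{-1/4}$, the tightening drops from order $p^{3/4}$ to order $p^{1/4}$.

**Decentralized solution:** the new rule can be used with the same reports from the agents, provided that the central unit recombines reports from different iterations. Without recombination, the price iteration with a fixed tightening can fail as soon as the tightening is below a quarter of the sum of the $p$ largest range bounds.

## 2. Tightened multi-agent MILP

Given independent samples $D_N=\{\delta^{(1)},\dots,\delta^{(N)}\}$ from a probability $\mathbb P$, consider

$$\min_{x_1,\dots,x_m}\ \sum_{i=1}^m c_i^\top x_i\quad\text{subject to}\quad\sum_{i=1}^mA_ix_i\le b,\qquad x_i\in X_i:=\bigcap_{\delta\in D_N}X_i(\delta),\tag{DDP$_N$}$$

where $b\in\mathbb R^p$ and each $X_i(\delta)$ is a mixed-integer polyhedral set. Let $\mathrm{LP}_\rho$ be the program obtained by replacing $X_i$ with $\operatorname{conv}X_i$ and $b$ with $b-\rho$.

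Let $n_c$ be the number of continuous variables, $k_c$ the number of uncertain inequalities involving them, and $k_d$ the number of possible values of the discrete vector. The proof of Theorem 1 in Falsone et al. (2020) establishes the following. If $\varepsilon,\beta\in(0,1)$ and

$$N\ge\frac5\varepsilon\Big[2n_c\log_2(4ek_c)\ln\frac{40}\varepsilon+\ln\frac{4k_d}\beta\Big],\tag{1}$$

then, with confidence $1-\beta$, every feasible point of DDP$_N$ violates the constraints of a new sample with probability at most $\varepsilon$. It therefore remains to find a feasible point.

Let $Y_1,\dots,Y_m\subset\mathbb R^p$ be finite nonempty sets of consumption vectors, such as the images under $A_i$ of the vertices of $\operatorname{conv}X_i$. The *range* of agent $i$ on resource $j$ is $\max_{y\in Y_i}y_j-\min_{y\in Y_i}y_j$. The *profile* $\gamma^j$ lists the $m$ ranges on resource $j$ in non-increasing order, followed by zeros. A *rule* is any map $F$ from profiles to $[0,\infty)$, and it prescribes the tightening $\rho_j=F(\gamma^j)$.

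We call $F$ *safe* for $p$ resources if, for all $m$, all $Y_1,\dots,Y_m$ and all $b$,

$$\exists\,\bar y_i\in\operatorname{conv}Y_i:\ \sum_i\bar y_i\le b-\rho\qquad\Longrightarrow\qquad\exists\,y_i\in Y_i:\ \sum_iy_i\le b.\tag{2}$$

Any method that promises a feasible solution whenever the tightened relaxation is feasible needs a safe rule. The rule of Falsone et al. (2020) is $S_p(\gamma)=\sum_{i\le p}\gamma_i$.

With $L=\lfloor\log_2p\rfloor$, define

$$\Psi_p(\gamma)=\sum_{i=1}^L\gamma_i+\max_{1\le\ell\le p}t_\ell\sqrt{\ln\frac{ep}{\ell}},\qquad t_\ell=\Big(\sum_{i=L+1}^{L+\ell}\gamma_i^2\Big)^{1/2}.\tag{3}$$

For comparison, independent rounding of the at most $p$ fractional agents of a basic solution gives, by Hoeffding's inequality, the safe rule $R_p=\sum_{i\le L}\gamma_i+t_p\sqrt{\ln(2p)/2}$. The table shows orders of growth in $p$ for some profiles with $p$ nonzero entries.

| $\gamma_i$ | $S_p$ | $\sqrt p\,\gamma_1$ | $R_p$ | $\Psi_p$ |
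|---|---|---|---|---|
| $1$ | $p$ | $\sqrt p$ | $\sqrt{p\ln p}$ | $\sqrt p$ |
| $i^{-1/4}$ | $p^{3/4}$ | $\sqrt p$ | $p^{1/4}\sqrt{\ln p}$ | $p^{1/4}$ |
| $i^{-1}$ | $\ln p$ | $\sqrt p$ | $\ln\ln p$ | $\ln\ln p$ |
| $i^{-1/2}/\ln(e^2p/i)$ | $\sqrt p$ | $\sqrt p/\ln p$ | $\sqrt{\ln p}$ | $1$ |

## 3. Decentralized solution with optimal tightening

The main result is the following.

**Theorem 1** *There is an absolute constant $C$ such that, for every $p\ge2$:*

*(a) every safe rule satisfies $F(\gamma)\ge\Psi_p(\gamma)/14$ for every profile $\gamma$;*

*(b) the rule $F_p=\min\{S_p,\,C\Psi_p\}$ is safe. If the elements of the sets $Y_i$ carry costs, the selection in (2) can be made to cost no more than any given convex combinations representing the $\bar y_i$.*

Part (b) uses a balancing theorem, which is proved in Section 4.

**Theorem 2** *There is an absolute constant $C_0$ with the following property. Let $p\ge2$ and $n\le p$, and let $G=(g_{ji})\in\mathbb R^{p\times n}$ satisfy $|g_{ji}|\le1/L$ and*

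$$\sum_{i\in S}g_{ji}^2\le\frac1{\ln(ep/|S|)}\tag{4}$$

*for every row $j$ and every nonempty set $S$ of columns. Then $\|G\sigma\|_\infty\le C_0$ for some $\sigma\in\{\pm1\}^n$.*

**Proof of Theorem 1(a)** Fix $\gamma$, and take $m\ge p$ large enough to include all its nonzero entries. Let $\Sigma\in\{\pm1\}^{p\times n}$, with $n\le p$, have columns $\Sigma_i$. For $i\le n$ put $Y_i=\{0,\gamma_i\Sigma_i\}$ and let $\bar y_i$ be the midpoint. For $i>n$ put $Y_i=\{0,\gamma_i\mathbf 1\}$ and $\bar y_i=0$. Every resource then has profile $\gamma$.

Apply (2) with $b=\sum_i\bar y_i+F(\gamma)\mathbf 1$. The agents $i>n$ can only add consumption, so

$$2F(\gamma)\ge\min_{\sigma\in\{\pm1\}^n}\max_j\sum_{i\le n}\Sigma_{ji}\gamma_i\sigma_i.\tag{5}$$

First take $n=L$, and let the rows of $\Sigma$ include all $2^L$ sign vectors. This gives $\sum_{i\le L}\gamma_i\le2F(\gamma)$. It remains to show that $t_\ell\sqrt{\ln(ep/\ell)}\le12F(\gamma)$ for each $\ell\le p$.

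Suppose that $\ell>p/16$, so that $\ln(ep/\ell)<4$. Let $n$ be the power of two in $(p/4,p/2]$, and let the rows of $\Sigma$ include those of an $n\times n$ Hadamard matrix and their negatives. By orthogonality, the right side of (5) is at least

$$\Big(\sum_{i\le n}\gamma_i^2\Big)^{1/2}\ge\frac12\Big(\sum_{i\le p}\gamma_i^2\Big)^{1/2}\ge\frac{t_\ell}2,$$

which suffices.

Suppose that $\ell\le p/16$. Let $h=\lfloor\log_{16}(p/\ell)\rfloor$ and $n=h\ell$, so that $1\le h\le L$ and $n\le p$. Choose the entries of $\Sigma$ independently and uniformly. We use a grouping argument as in Montgomery-Smith (1990). Split $\{1,\dots,n\}$ into its $h$ residue classes. By monotonicity, the class starting at $r\le h$ satisfies

$$h\sum_{s=0}^{\ell-1}\gamma_{r+sh}^2\ge\sum_{i=r}^{r+h\ell-1}\gamma_i^2\ge t_\ell^2.$$

A weighted sum of independent signs with variance $v$ has fourth moment at most $3v^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt v/2$ with probability at least $3/32$. Apply this to each class. For fixed $\sigma$, a given row sum in (5) is at least $\sqrt h\,t_\ell/2$ with probability at least

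$$(3/32)^h=(3/2)^h16^{-h}\ge h\ell/p=n/p.$$

The probability that all $p$ rows fall short for some $\sigma$ is at most $2^ne^{-n}<1$. Hence some $\Sigma$ gives $2F(\gamma)\ge\sqrt h\,t_\ell/2$. Since $\ln(ep/\ell)\le1+(h+1)\ln16\le7h$ and $4\sqrt7<12$, the claim follows. ■

**Proof of Theorem 1(b)** We use the bit-by-bit rounding of Lovász et al. (1986), which Bansal et al. (2018) adapted to choices among several vectors.

Write each $\bar y_i$ as a convex combination of $Y_i$. Among all weights giving the same total $\sum_i\bar y_i$, pass to a basic solution of minimum cost. There are $m+p$ equations, so the numbers $s_i$ of vectors used by the agents satisfy $\sum_i(s_i-1)\le p$. We will never enlarge these supports. Thus at most $p$ agents change their consumption, and the total on resource $j$ changes by at most $S_p(\gamma^j)$.

We now round so that it also changes by at most $C\psi_j$, where $\psi_j=\Psi_p(\gamma^j)$. Call the $L$ agents with the largest ranges on resource $j$ *leading* for $j$. Their total consumption of $j$ changes by at most $\psi_j$ under any rounding, so we track only the other agents.

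Let $d_0=\lceil\log_2p\rceil$. For each agent, round all weights except that of its cheapest supported vector down to multiples of $2^{-d_0}$, and give the remainder to that vector. The cost does not increase. The tracked total on resource $j$ changes by at most $p2^{-d_0}\gamma_1^j\le\psi_j$.

For $d=d_0,\dots,1$, suppose that all weights are multiples of $2^{-d}$. Each agent has an even number of odd multiples, and at most $2^d$ of them. Pair the corresponding vectors within each agent. There are at most $\sum_i(s_i-1)\le p$ pairs.

Form a matrix $G$ with one column for each pair $(y,y')$. Its entry in row $j$ is $(y_j-y_j')/(2^{d/2}\psi_j)$, or zero if $\psi_j=0$ or the agent is leading for $j$. The entries are at most $\gamma^j_{L+1}/\psi_j\le1/L$ in absolute value. Any $\ell$ columns come from at most $\ell$ agents, each occurring at most $2^d$ times. The sum of their squares in row $j$ is therefore at most $t_\ell^2/\psi_j^2\le1/\ln(ep/\ell)$, with $t_\ell$ computed from $\gamma^j$.

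Take $\sigma$ from Theorem 2, and move weight $2^{-d}$ within each pair in the direction given by its sign. Replacing $\sigma$ by $-\sigma$ if necessary, the cost does not increase. All weights become non-negative multiples of $2^{1-d}$, and the tracked total on resource $j$ changes by at most $2^{-d/2}C_0\psi_j$.

At the end all weights are integers. Since $\sum_{d\ge1}2^{-d/2}<3$, the constant $C=3C_0+2$ works. ■

Algorithm 1 uses the rule $F_p$ within the adaptive scheme of Falsone et al. (2019, 2020). Agents still report only $A_ix_i$. The central unit stores the reports, as in Dantzig and Wolfe (1960), and its stopping test is a linear program. The price update is the projected one of Falsone et al. (2019). The update printed in Falsone et al. (2020) instead takes the positive part of the increment.

**Algorithm 1** Decentralized solution with recombination

1. Set $\lambda(0)=0$, $k=0$ and $Y_i=\emptyset$ for all $i$.
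2. Each agent finds a vertex $x_i(k+1)$ of $\operatorname{conv}X_i$ minimizing $(c_i^\top+\lambda(k)^\top A_i)x_i$. Its report $A_ix_i(k+1)$ is added to $Y_i$.
3. Set $\rho_j=F_p(\gamma^j)$ for all $j$, using the profiles of the current sets $Y_i$.
4. If the left side of (2) holds, select $y_i\in Y_i$ by Theorem 1(b). Each agent adopts a past solution that produced $y_i$, and the algorithm stops.
5. Set $\lambda(k+1)=\big[\lambda(k)+\alpha(k)\big(\sum_iA_ix_i(k+1)-b+\rho\big)\big]_+$, increase $k$ by one and return to step 2.

**Theorem 3** *Let $p\ge2$, let the sets $X_i$ be nonempty and bounded, and let $\alpha(k)>0$ be bounded with $\sum_k\alpha(k)=\infty$. Let $\hat\rho$ be the tightening that $F_p$ assigns to the ranges over the whole sets $X_i$. If $\mathrm{LP}_{\hat\rho}$ is feasible, Algorithm 1 stops after finitely many iterations with a feasible point of DDP$_N$. Under (1), the probability that it returns a point with violation probability above $\varepsilon$ is at most $\beta$.*

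**Proof** Any output is feasible by Theorem 1(b), so the certificate recalled in Section 2 applies to it.

Suppose that the algorithm never stops. There are finitely many vertices, so the sets $Y_i$ and the vector $\rho$ are eventually constant. Also $\rho\le\hat\rho$, because $F_p$ is monotone. Put $e(k)=\sum_iA_ix_i(k+1)-b+\rho$ and $T_k=\sum_{r<k}\alpha(r)$.

The polytope $\sum_i\operatorname{conv}Y_i-b+\rho$ is disjoint from the non-positive orthant. By separation, some $\pi\ge0$ satisfies $\pi^\top e(k)\ge1$ for all large $k$. Projection does not decrease any coordinate, so $\pi^\top\lambda(k)\ge T_k-O(1)$.

On the other hand, if $\hat x$ is feasible for $\mathrm{LP}_{\hat\rho}$, step 2 gives

$$\lambda(k)^\top e(k)\le\sum_ic_i^\top\big(\hat x_i-x_i(k+1)\big)=O(1).$$

Since $e(k)$ and $\alpha(k)$ are bounded, $\|\lambda(k+1)\|^2\le\|\lambda(k)\|^2+O(\alpha(k))$. Thus $\|\lambda(k)\|=O(\sqrt{T_k})$, a contradiction. ■

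Theorem 3 needs no uniqueness assumption. The next example shows that the gain is lost if one only tests the current iterate, even when uniqueness holds. Its threshold is at least $S_p(\gamma)/4$.

**Proposition 4** *Let $p\ge2$, $\gamma_1\ge\dots\ge\gamma_p>0$, and $\rho\ge0$ with $\|\rho\|_\infty<\frac12\sum_{i<p}\gamma_i$. There is an instance with $p$ binary agents, agent $i$ having all ranges at most $\gamma_i$, with the following properties. The program $\mathrm{LP}_\rho$ and its dual have unique solutions. Yet steps 2 and 5, run from $\lambda(0)=0$ with this fixed $\rho$, any step sizes, and ties resolved in favor of $0$, never produce a feasible iterate.*

**Proof** Let $\Gamma=\sum_{i<p}\gamma_i$, $s=(1,\dots,1,-1)^\top$ and $E=\operatorname{span}\{s,\mathbf 1\}$. Choose $z_1,\dots,z_{p-1}$ spanning $E^\perp$, with $\sum_i\gamma_iz_i=0$ and $\|z_i\|_\infty\le1$. For small $\kappa>0$, set

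$$A_i=\gamma_i\big((1-\kappa)s+\kappa z_i\big)\quad(i<p),\qquad A_p=\gamma_p\mathbf 1.$$

These columns span $\mathbb R^p$, so they form an invertible matrix $A$. Put $c=-A^\top\mathbf 1$, $\bar x=(\frac12,\dots,\frac12,\kappa)^\top$ and $b=A\bar x+\rho$. Then $(\bar x,\mathbf 1)$ is an optimal primal-dual pair of $\mathrm{LP}_\rho$. It is unique by complementary slackness and the invertibility of $A$.

If $\lambda\in E$, each agent $i<p$ has reduced cost $\gamma_i(1-\kappa)s^\top(\lambda-\mathbf 1)$, so all these agents make the same choice. Hence

$$Ax-b+\rho=\pm\tfrac12(1-\kappa)\Gamma s+(x_p-\kappa)\gamma_p\mathbf 1\in E.$$

Some entry of this vector is at least $(1-\kappa)\Gamma/2-\kappa\gamma_p$, which exceeds $\|\rho\|_\infty$ for small $\kappa$. So $x$ is infeasible. The space $E$ is closed under taking positive parts, so the next price is again in $E$, under either version of the update. ■

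## 4. Proof of the balancing theorem

We move a fractional sign vector in small steps, guided by a potential as in Levy et al. (2017), with the quadratic correction used by Bansal et al. (2016). Two further ideas come from Bansal and Jiang (2025a,b): controlling the weight that each column places on rows with large error, and avoiding the top singular vectors to decouple the rows.

To keep errors from adding up across scales, we treat the columns in blocks, from large norm to small, and maintain the potentials of all later blocks from the start. Every block can then hold the *cumulative* error of a row below the same threshold, up to a summable remainder.

**Proof of Theorem 2**

*Step 1: Reduction and blocks.* Let $u\in[-1,1]^n$ have $\ell\ge1$ coordinates outside $\{\pm1\}$. Round them independently and without bias. By (4), Hoeffding's inequality and a union bound, with probability at least $1/2$ the result $\sigma$ satisfies

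$$\|G(\sigma-u)\|_\infty\le\sqrt{\frac{2\ln(4p)}{\ln(ep/\ell)}}.\tag{6}$$

Taking $u=0$ proves the theorem for bounded $p$. We therefore assume that $p$ exceeds a sufficiently large absolute constant. Let $H$ be the largest power of two not exceeding $10^{-4}\ln p$. By (6), it suffices to find $u$ with $\|Gu\|_\infty=O(1)$ and at most $pe^{-H/2}$ coordinates outside $\{\pm1\}$.

Write row $j$ of $G$ as $g_j'+a_j$, where $g_j'$ holds the entries exceeding $p^{-1/4}$ in absolute value. By (4), each row has norm at most one. So $g_j'$ has at most $\sqrt p$ nonzero entries, and (4) gives $\|g_j'\|^2\le2/\ln p$.

Order the columns so that $\nu_i=\sum_ja_{ji}^2$ is non-increasing. Then $\nu_i\le p/i$. Put

$$I_h=\{i\le n:\ln(ep/i)\ge h\},\qquad B_h=I_h\setminus I_{2h}.$$

The blocks $B_1,B_2,B_4,\dots,B_H$ partition the columns outside $I_{2H}$, and

$$\sum_{i\in I_h}a_{ji}^2\le\frac1h\quad\text{for all }j,\qquad\nu_i\le e^{2h-1}\quad\text{for }i\in B_h.\tag{7}$$

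*Step 2: The walk.* Start at $u=0$ and run phases $h=H,H/2,\dots,1$. The step length is $\eta=p^{-\omega}$, where the absolute constant $\omega\ge1$ is fixed in Step 4. In phase $h$ the *active set* is

$$J=\{i\in B_h:|u_i|\le1-\eta\}.$$

Only active coordinates move, and the phase ends as soon as $|J|<pe^{-H}$.

Let $\mu_j=\sum_{i\in J}a_{ji}^2$, which does not increase within a phase. In phase $h$, row $j$ is at

- level $0$ if $\mu_j>4^{-h}$;
- level $q$, for $h\le q<H$, if $4^{-q-1}<\mu_j\le4^{-q}$;
- level $H$ if $\mu_j\le4^{-H}$.

A *monitor* with vector $w$, started at the point $u^0$, is the function

$$M(u)=\cosh\big(w^\top(u-u^0)\big)\exp\Big(-8\sum_iw_i^2\big(u_i^2-(u_i^0)^2\big)\Big).$$

It equals $1$ before it starts and keeps its last value after it stops. While it runs,

$$\tfrac12e^{|w^\top(u-u^0)|-8\|w\|^2}\le M(u)\le e^{|w^\top(u-u^0)|+8\|w\|^2}.\tag{8}$$

Write $a|_S$ for the vector $a$ with its entries outside $S$ set to zero. Each row $j$ has three kinds of monitors.

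- $M_j'$ runs throughout, with $w=(L/16)g_j'$. Here $\|w\|^2=O(\ln p)$.
- $M_{jh}$ runs from the start of the walk to the end of phase $h$, with $w=h\,a_j|_{I_h}$. Here $\|w\|^2\le h$.
- $M_{jhq}$, for $h\le q\le H$, runs while row $j$ is at level $q$ in phase $h$. It has $w=2^qa_j|_J$, with $J$ the active set when it starts. Here $\|w\|\le1$.

In all cases $\|w\|_\infty\le1/16$. While a monitor of the last two kinds runs, its vector agrees on the active set with $\theta a_j$, where $\theta=h$ or $\theta=2^q$. In particular $w^\top(u-u^0)=\theta a_j^\top(u-u^0)$, and $\theta\le2^H$.

Define

$$W_{jh}=M_{jh}+\sum_{q=h}^{H-1}2^{-q}M_{jhq},\qquad Q_i=e^{-2h}\sum_ja_{ji}^2W_{jh}\quad(i\in B_h),$$

$$\Phi=\sum_{i\notin I_{2H}}p^{Q_i}+\sum_jM_j'+\sum_{j,h}M_{jhH}.$$

Initially $W_{jh}\le2$, so $Q_i\le1$ by (7), and $\Phi\le p^3/2$. Starting or stopping a monitor does not change $\Phi$.

In phase $h$, call row $j$ *blocked* if $\mu_jW_{jh}>12e^{2h}$. A step $u\mapsto u+\eta v$ is *admissible* if $v$ is a unit vector supported on $J$, is orthogonal to $u$ and to every blocked $a_j$, and the step raises $\Phi$ by at most $\eta^2p^2/2$.

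An admissible step stays in the cube and increases $\|u\|^2$ by $\eta^2$. A sequence of admissible steps thus has length at most $p/\eta^2$, and along it

$$\Phi\le p^3,\qquad Q_i\le3.\tag{9}$$

*Step 3: Admissible steps keep the rows bounded.* Consider any sequence of admissible steps, and fix $j$. Each step changes $a_j^\top u$ by at most $\eta$. If a step in phase $h$ changes it at all, then $W_{jh}\le12e^{2h}/\mu_j$ just before that step.

At level $0$ this gives $M_{jh}\le12(4e^2)^h$. By (8),

$$|a_j^\top u|\le\ln24+\ln(4e^2)+8<14.6$$

before the step, so $|a_j^\top u|\le15$ after it.

At level $q$, with $h\le q<H$, it gives $M_{jhq}\le48(8e^2)^q$. With $u^0$ the point where the row entered this level, (8) gives

$$2^q|a_j^\top(u-u^0)|\le\ln96+q\ln(8e^2)+8<16.7\,q$$

before the step. Hence $|a_j^\top(u-u^0)|\le17q2^{-q}$ throughout the stay at this level, including its end.

At level $H$, (8) and (9) directly give $|a_j^\top(u-u^0)|\le2^{-H}(3\ln p+9)\le1/H$.

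At any time, go back to the last step that changed $a_j^\top u$ at level $0$, or to the start if there was none. All later changes belong to stays at positive levels. Each level $q\ge1$ is visited at most once per phase, and only in the at most $q$ phases with $h\le q$. Therefore

$$|a_j^\top u|\le15+17\sum_{q\ge1}q^22^{-q}+1=118.\tag{10}$$

The upper bound in (8) now gives $M_{jh}\le e^{126H}$, and $M_{jhq}\le e^{25H}$ for $q<H$. So, for all $j$ and $h$,

$$W_{jh}\le2e^{126H}.\tag{11}$$

*Step 4: An admissible step exists.* Suppose that all steps so far were admissible, that we are in phase $h$, and that $\ell=|J|\ge pe^{-H}$. All vectors and derivatives in this step are restricted to $\mathbb R^J$, with the set of running monitors held fixed. We impose three families of linear conditions on $v$.

First, by (9),

$$\sum_j\mu_jW_{jh}=e^{2h}\sum_{i\in J}Q_i\le3\ell e^{2h}.$$

So at most $\ell/4$ rows are blocked. We require $v$ to be orthogonal to them.

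Second, write $\nabla^2\Phi=K_1+K_2$, where

$$K_2=(\ln p)^2\sum_ip^{Q_i}\nabla Q_i\nabla Q_i^\top$$

and $K_1$ is a non-negative combination of Hessians of running monitors. Expanding the hyperbolic cosine writes each monitor as the average of two exponentials $Z$. Each has Hessian

$$Z\big(ff^\top-16\operatorname{diag}(w_i^2)\big),\qquad f_i=\pm w_i-16w_i^2u_i,$$

and $f_i^2\le4w_i^2$. Thus $K_1=R-\Lambda$, where $R$ is positive semidefinite, $\Lambda$ is diagonal, and $R_{ii}\le\Lambda_{ii}/4$.

If $\Lambda_{ii}=0$, then row $i$ of $R$ vanishes. On the remaining coordinates, $\Lambda^{-1/2}R\Lambda^{-1/2}$ has trace at most $\ell/4$, so at most $\ell/4$ of its eigenvalues exceed one. Hence at most $\ell/4$ linear conditions ensure $v^\top K_1v\le0$.

Third, let $\bar G$ be the matrix with rows $a_j|_J$. Its squared Frobenius norm is at most $p$, so at most $\ell/8$ of its singular values exceed $\sqrt{8p/\ell}$. We require $v$ to be orthogonal to the corresponding right singular vectors.

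Adding the conditions $v\perp u$ and $v\perp\nabla\Phi$ leaves a subspace $V$ of dimension at least $3\ell/8-2\ge\ell/4$. Its orthogonal projector $P$ satisfies $\|P\bar G^\top\|\le\sqrt{8e^H}$.

We next bound $K_2$ on $V$. For any block index $h'$, differentiating the running monitors gives $\nabla W_{jh'}=\xi_ja_j|_J+r_j$, where

$$|\xi_j|\le2^HW_{jh'},\qquad\|r_j\|\le16\cdot4^HW_{jh'}\Big(\sum_ia_{ji}^4\Big)^{1/2}\le16\cdot4^HW_{jh'}\,p^{-1/4}.$$

For $i\in B_{h'}$ it follows that $\nabla Q_i=\bar G^\top z+r$, with

$$z_j=e^{-2h'}a_{ji}^2\xi_j,\qquad r=e^{-2h'}\sum_ja_{ji}^2r_j.$$

By (7), (11) and $\sum_ja_{ji}^4\le p^{-1/2}\nu_i$, both $\|z\|$ and $\|r\|$ are at most $32e^{128H}p^{-1/4}\le p^{-1/5}$. Consequently

$$\|P\nabla Q_i\|\le\big(\sqrt{8e^H}+1\big)p^{-1/5}\le p^{-1/6}.$$

By (9), the trace of $PK_2P$ is at most $(\ln p)^2p^{8/3}$. Some unit vector $v\in V$ therefore satisfies

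$$v^\top\nabla^2\Phi\,v\le\frac{4(\ln p)^2p^{8/3}}{\ell}\le4(\ln p)^2e^Hp^{5/3}\le\frac{p^2}2.$$

It remains to choose $\omega$. At $u$, every monitor is at most $p^3$, and its vector has norm $O(\sqrt{\ln p})$. So for $|t|\le1/p$, the first three derivatives of every monitor and every $Q_i$ along $u+tv$ are bounded by a fixed power of $p$. For $\omega$ large enough, $Q_i\le4$ on the segment $0\le t\le\eta$. The third derivative of $\Phi$ on that segment is then bounded by a power of $p$ that does not depend on $\omega$. Increasing $\omega$ if necessary, Taylor's formula gives

$$\Phi(u+\eta v)-\Phi(u)\le\eta^2p^2/4+\eta^3p^{O(1)}\le\eta^2p^2/2.$$

The step is admissible.

*Step 5: Completion.* By Step 4 and the bound on the number of steps, all phases end. At the final point, (10) bounds $|a_j^\top u|$. From $M_j'\le p^3$ and (8) we get $(L/16)|g_j'^\top u|=O(\ln p)$, so $|g_j'^\top u|=O(1)$.

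Replace each coordinate with $|u_i|>1-\eta$ by its sign. This changes each entry of $Gu$ by at most $\eta\sqrt n\le1$. The number of coordinates still outside $\{\pm1\}$ is at most

$$|I_{2H}|+Hpe^{-H}\le pe^{1-2H}+Hpe^{-H}\le pe^{-H/2}.$$

Applying (6) completes the proof. ■

## 5. Conclusions

Among rules that compute the tightening of a resource from its sorted ranges, the sum of the $p$ largest ranges can be lowered to order $\Psi_p$, and no further at any profile. Only about $\log_2p$ agents have to be charged their full range. The others enter through the single worst term of the maximum in (3). Recombining past reports achieves this saving in a decentralized way, with the same sample size for the probabilistic certificate.

The constant $C$ from our proof is large and has not been optimized, so for moderate $p$ the explicit rule $\min\{S_p,R_p\}$ is the practical choice. Theorem 3 gives no bound on the number of iterations or on the cost of the output. The lower bound also does not cover rules that use more than the profile, such as which agents are large on which resources. Finding the best tightening with that extra information is a natural next question.
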